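\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\X{\mathcal{X}}
\newcommand\K{\mathcal{K}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Direct Proof of Algorithmic Consistency\\ in Pseudo-Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-Bayesian Optimization, introduced by Chen and Lam, derives the convergence of black-box optimization from axioms on the score that selects the next query. Its main theorem says that a score with the sequential no-empty-ball property fills a compact domain with queries, and hence attains the optimal value in the limit. We give one direct argument for this theorem and its relaxed version, under the original hypotheses. It uses compactness, the selection rule and each of the two axioms once, and it closes an indexing gap in the original proof. We also revisit the companion result that assembles a score from a predictor, an uncertainty quantifier and an acquisition function. We show that this result is false as printed, and identify the lower bound that is necessary and sufficient to restore it.
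\end{abstract}

\section{Introduction}

Bayesian Optimization (BO) maximizes an expensive function by scoring candidate points against past evaluations and querying a point of highest score. Traditionally the score comes from a Gaussian process (GP), and the convergence proofs rely on that model. Chen and Lam \cite{CL} replace the model by axioms, in a framework named \emph{Pseudo-Bayesian Optimization (PseudoBO)}. They call the score the \emph{evaluation worthiness (EW)}, and ask that it stay positive at unexplored points and vanish along convergent sequences of evaluated points. This is the \emph{sequential no-empty-ball (SNEB)} property. Their main theorem \cite[Theorem 3.2]{CL}, on which their framework rests, states that SNEB makes the iterates dense and the algorithm consistent. A separately proved variant \cite[Theorem 3.9]{CL} gives these conclusions up to a resolution $\delta$.

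Our first goal is a simpler proof of both theorems at full strength. The idea is to \emph{hold} each term of a convergent subsequence of the iterates until the next term is selected. The held sequence converges, so its EW tends to zero. Infinitely often it is also the maximizer of the EW, so no point can keep its EW above a positive level. This settles all points and all $\delta\geq0$ together, in four sentences and with no lemma. The original proof is already short, and we keep the compactness mechanism that it shares with Vazquez and Bect \cite{VB}. What we gain is an argument with fewer steps that is also complete when the EW changes with the step index.

Our second goal concerns the EW built from a \emph{surrogate predictor (SP)}, an \emph{uncertainty quantifier (UQ)} and an \emph{acquisition function (AF)}. The guarantees for this construction \cite[Theorems 3.6 and 3.12, Corollaries 3.7 and 3.13]{CL} cannot be proved as printed. We give ingredients that meet all their hypotheses, yet never leave one half of an interval. A lower bound on the predicted improvement repairs the statements, and the usual predictors satisfy it.

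Section \ref{sec:related} discusses earlier work. Section \ref{sec:theory} states the theorems and compares the proofs. Section \ref{sec:cookbook} gives predictors with and without the lower bound, and Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendix and use no result from the cited papers.

\section{Related Works}\label{sec:related}

We first describe the consistency arguments that we draw on (Section \ref{sec:positive}), and then a related counterexample (Section \ref{sec:negative}).

\subsection{Literature on Consistency}\label{sec:positive}

\textbf{Dense Sampling}.\hspace{1mm} An algorithm converges for all continuous objectives exactly when its iterates are dense for all of them \cite[Theorem 1.3]{TZ}. A Lipschitz counterpart is \cite[Proposition 3]{MV}. Our passage from density to consistency is the classical easy direction.

\textbf{No-Empty-Ball Arguments}.\hspace{1mm} Apart from \cite{CL}, the closest work is \cite{VB}. It introduces the no-empty-ball property and proves density for GP-based expected improvement (EI), by showing that the maximal EI vanishes along a convergent subsequence \cite[Lemma 9]{VB}. The device of taking the latest available term of a subsequence also occurs there, in the proof of Proposition 8, where it supplies a data point for bounding a posterior variance. We shift that sequence by one step and use it as the point at which the EW is evaluated. The argument of \cite{VB} has been extended to composite objectives \cite{AF} and to relaxed GP interpolation \cite{PBV}, and \cite{Zhu} uses an SNEB-type property for a kernel regression algorithm. These works treat particular models. We know of no earlier proof of the axiomatic theorem other than the one in \cite{CL}.

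\subsection{Literature on Inconsistency}\label{sec:negative}

Yarotsky \cite{Y} shows that EI with a Gaussian kernel can miss the optimum of a smooth function. In his examples the no-empty-ball property fails. In ours the UQ is SNEB, and the failure comes from the SP alone.

\section{Theory of PseudoBO Consistency}\label{sec:theory}

Let $f:\X\to\R$ be an objective on $\X\subset\R^d$, observed without noise. Since $f$ is fixed, we identify a data set with its set of evaluated points. Throughout, $S$ and $S_n$ denote nonempty finite subsets of $\X$, and $\Delta(x,S)=\min_{y\in S}\|x-y\|$. The EW at step $n$ is a real-valued function $W_n(x;S)$. A \emph{run} of PseudoBO is any sequence in $\X$ that obeys the selection rule
\begin{equation}\label{eq:rule}
x_{n+1}\in\argmax_{x\in\X}W_n(x;X_n),\qquad X_n=\{x_1,\ldots,x_n\},\qquad n\geq1.
\end{equation}
Its output at step $n$ is $\hat x_n^*\in\argmax_{x\in X_n}f(x)$. It is \emph{algorithmically consistent} if $f(\hat x_n^*)\to Z^*:=\sup_{\X}f$.

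\subsection{Exact and $\delta$-Relaxed Algorithmic Consistency}

Fix $\delta\geq0$. The following is \cite[Assumption 3.8]{CL}, and for $\delta=0$ it is \cite[Assumption 3.1]{CL}.

\begin{assumption}[$\delta$-relaxed SNEB property]\label{as:sneb}
For every sequence of sets $S_n$:
\begin{enumerate}
\item If $x\in\X$ and $\inf_n\Delta(x,S_n)>\delta$, then $\liminf_n W_n(x;S_n)>0$.
\item If $y_n$ converges in $\X$ and $y_1,\ldots,y_{n-1}\in S_n$ for all $n$, then $W_n(y_n;S_n)\to0$.
\end{enumerate}
\end{assumption}

In \cite{CL} the data in part 2 are written as the union of the history $\{y_1,\ldots,y_{n-1}\}$ and an arbitrary finite set. We have only named this union $S_n$.

\begin{theorem}[Algorithmic consistency of PseudoBO]\label{thm:main}
Let $\X$ be compact and let $W_n$ satisfy Assumption \ref{as:sneb}. Then, in every run:
\begin{itemize}
\item $\inf_n\Delta(x,X_n)\leq\delta$ for all $x\in\X$.
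\item If $\delta=0$ and $f$ is continuous, then $f(\hat x_n^*)\to Z^*$. For any $\delta\geq0$, if $f$ is $L$-Lipschitz, then $\lim_n f(\hat x_n^*)\geq Z^*-L\delta$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:main} comprises Theorems 3.2 and 3.9 of \cite{CL}, with no added hypothesis. With $y_n$ the held sequence, the proof of the first part in Appendix \ref{app:main} is the single comparison
\begin{equation}\label{eq:key}
\liminf_n W_n(x;X_n)\;\leq\;\lim_n W_n(y_n;X_n)\;=\;0\qquad\text{for all }x\in\X.
\end{equation}

\subsection{Comparison with the Original Argument}

The proof in \cite{CL} extracts a convergent subsequence $x_{\pi(k)}$, obtains $W_k(x_{\pi(k)};X_{\pi(k)-1})\to0$, and infers that $\liminf_nW_n(x_n;X_{n-1})=0$. It then posits a non-adherent point and argues by contradiction. For consistency it chooses a maximizer of $f$, extracts a second subsequence converging to that maximizer, and applies a squeeze. The relaxed theorem repeats the first half and replaces the second by an approximation argument.

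We keep only the first extraction. Inequality \eqref{eq:key} replaces the change of indices and the discussion of adherent points. Monotonicity of the best observed value replaces the maximizer, the second subsequence and the squeeze. Since $\delta$ does not occur in \eqref{eq:key}, nothing is repeated for the relaxed theorem.

Holding the subsequence is not an extra cost, because the original argument needs a further step at that very place. Rule \eqref{eq:rule} selects $x_{\pi(k)}$ by maximizing $W_{\pi(k)-1}$, whereas the two limits above evaluate it under $W_k$ and $W_{\pi(k)}$. To see that this matters, take $\X=[0,1]$ and $\delta=0$, and let $W_n(x;S)$ equal $1$ if $|S|=n$ and $\Delta(x,S)$ otherwise. Then $x_n=1/n$ is a run, part 1 of Assumption \ref{as:sneb} holds, and both limits above hold with $\pi(k)=k$. The iterates are nevertheless not dense, so these facts alone yield no contradiction. This EW does violate part 2, and the held sequence is what detects it.

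Finally, the four hypotheses used in the first part of our proof are all indispensable. This is clear for the selection rule. For the others take $\delta=0$. On $[0,1]$, the scores $W_n\equiv0$ and $W_n\equiv1$ each violate just one part of Assumption \ref{as:sneb}, and both admit a constant run. On the noncompact space $\R$, the score $\min\{1,\Delta\}$ satisfies both parts and admits the run $x_n=n$. Every proof must therefore use all four, and ours uses each once.

\subsection{The SP+UQ+AF Framework}

Fix also $\epsilon\geq0$. The next three assumptions are those of \cite{CL}, whose exact versions correspond to $\epsilon=\delta=0$.

\begin{assumption}[$\epsilon$-relaxed local consistency of SP]\label{as:sp}
If $y_n\to y'$ in $\X$ and $y_1,\ldots,y_{n-1}\in S_n$ for all $n$, then $\limsup_n|\hat f(y_n;S_n)-f(y')|\leq\epsilon$.
\end{assumption}

\begin{assumption}[$\delta$-relaxed SNEB property of UQ]\label{as:uq}
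The UQ $\hat\sigma(x;S)\geq0$ satisfies Assumption \ref{as:sneb} in the role of $W_n$.
\end{assumption}

\begin{assumption}[Improvement property of AF]\label{as:af}
The functions $g_n:\R\times\R_+\to\R$ satisfy, for all sequences $p_n\in\R$ and $q_n\geq0$:
\begin{enumerate}
\item If $\liminf_np_n>-\infty$ and $\liminf_nq_n>0$, then $\liminf_ng_n(p_n,q_n)>0$.
\item If $\limsup_np_n\leq0$ and $q_n\to0$, then $g_n(p_n,q_n)\to0$.
\end{enumerate}
\end{assumption}

Given a continuous non-decreasing $\zeta:\R\to\R$ with $\zeta(0)\leq0$, the ingredients are combined as
\begin{equation}\label{eq:ew}
W_n(x;S)=g_n\big(p(x;S),\hat\sigma(x;S)\big),\qquad p(x;S)=\zeta\big(\hat f(x;S)-\max\nolimits_Sf-\epsilon\big).
\end{equation}
The proofs in \cite{CL} apply part 1 of Assumption \ref{as:af} without checking that $\liminf_np_n>-\infty$. In the GP case this bound is verified in the proof of \cite[Theorem 5]{VB}. It does not follow from local consistency, so we state it separately.

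\begin{assumption}[Lower bound on predicted improvement]\label{as:lb}
If $x\in\X$ and $\inf_n\Delta(x,S_n)>\delta$, then $\liminf_np(x;S_n)>-\infty$.
\end{assumption}

\begin{theorem}[From SP+UQ+AF to EW, corrected]\label{thm:composite}
Let $f$ be continuous and let Assumptions \ref{as:sp} and \ref{as:uq} hold. The EW \eqref{eq:ew} satisfies Assumption \ref{as:sneb} for every AF with the improvement property if and only if Assumption \ref{as:lb} holds.
\end{theorem}

Thus no weaker condition on the SP and $\zeta$ can restore \cite[Theorems 3.6 and 3.12]{CL}. Combining Theorems \ref{thm:main} and \ref{thm:composite} gives the corrected consistency guarantee.

\begin{corollary}[Algorithmic consistency via SP+UQ+AF, corrected]\label{cor:composite}
Let $\X$ be compact, let $f$ be continuous, and let Assumptions \ref{as:sp}--\ref{as:lb} hold. Then every run with the EW \eqref{eq:ew} satisfies both conclusions of Theorem \ref{thm:main}.
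\end{corollary}

\section{The PseudoBO Cookbook Revisited}\label{sec:cookbook}

Assumption \ref{as:lb} is automatic when $\zeta$ is bounded below. For general $\zeta$, we check it for the predictor families listed in \cite[Section 4.1]{CL}, and then show what can happen without it.

\subsection{SP with the Lower Bound}

\begin{proposition}[Lower bound for standard predictors]\label{prop:standard}
Let $\X$ be compact and let $f$ be continuous. Assumption \ref{as:lb} holds for the following SPs and their finite convex combinations:
\begin{enumerate}
\item An SP whose output is always a weighted average of observed values or a fixed constant, such as nearest neighbor, a regression tree or local regression.
\item An interpolant that is $L$-Lipschitz with $L$ independent of the data, such as an $L$-Lipschitz over-parameterized network.
\item The posterior mean of a centered GP with strictly positive definite kernel $\K$, when $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $\K$.
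\item An average of uniformly bounded predictors, such as the randomized prior mean under the assumptions of \cite{CL}.
\end{enumerate}
\end{proposition}

\subsection{SP without the Lower Bound}

Take $\X=[-1,1]$, $\epsilon=\delta=0$ and $\zeta(t)=t$, and write $x_+=\max\{x,0\}$. As UQ take the minimum distance $\hat\sigma=\Delta$. As AF take EI, that is, $g_n(p,q)=\E(p+qN)_+$ with $N$ standard normal. Let $\hat f_{\mathrm{NN}}(x;S)$ be the observed value at the point of $S$ nearest to $x$, with ties broken to the left. The SP
\begin{equation}\label{eq:bad}
\hat f(x;S)=\hat f_{\mathrm{NN}}(x;S)-2|S|\,x_+\,\mathbf 1\{S\subset[-1,0]\}
\end{equation}
grows more pessimistic about the right half of the interval for as long as that half is unvisited.

\begin{proposition}[Inconsistency without the lower bound]\label{prop:counter}
These ingredients satisfy Assumptions \ref{as:sp}, \ref{as:uq} and \ref{as:af} for every continuous $f$. For $f(x)=x_+$ and $x_1=0$, runs exist, and all of them stay in $[-1,0]$. Hence $f(\hat x_n^*)=0$ for all $n$, while $Z^*=1$.
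\end{proposition}

This contradicts \cite[Corollaries 3.7 and 3.13]{CL} as printed. By Theorem \ref{thm:main} the EW in this example is not SNEB, so it also contradicts \cite[Theorems 3.6 and 3.12]{CL}.

\section{Conclusion and Future Works}\label{sec:conclusion}

We have derived the exact and relaxed consistency theorems of PseudoBO from the one comparison \eqref{eq:key}, under their original hypotheses. For the SP+UQ+AF construction an additional lower bound is needed, and we have identified it exactly for the SNEB conclusion. We do not claim that this bound is necessary for consistency under a particular AF. It would be useful to know how fast the predictions may decrease, for a given AF and UQ, before consistency is lost.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
By compactness, $x_{n+1}$ converges in $\X$ along some infinite set $J$ of steps $n$, which we may take to contain $1$. Put
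\[
y_n=\begin{cases}x_{n+1},&n\in J,\\ y_{n-1},&n\notin J.\end{cases}
\]
Then $y_n$ converges and $y_1,\ldots,y_{n-1}\in X_n$, so $W_n(y_n;X_n)\to0$ by part 2 of Assumption \ref{as:sneb}. For any $x\in\X$, rule \eqref{eq:rule} gives $W_n(x;X_n)\leq W_n(y_n;X_n)$ at every $n\in J$, so $\liminf_nW_n(x;X_n)\leq0$, and part 1 forces $\inf_n\Delta(x,X_n)\leq\delta$.

For the second claim, $f(\hat x_n^*)$ increases to $M=\sup_nf(x_n)\leq Z^*$. If $\delta=0$ and $f$ is continuous, the set $\{f\leq M\}$ is closed and dense in $\X$, so $M=Z^*$. If $f$ is $L$-Lipschitz, then $f(x)\leq M+L\inf_n\Delta(x,X_n)\leq M+L\delta$ for all $x\in\X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:composite}}

\begin{proof}
Sufficiency follows the computation in \cite{CL}, with the missing bound supplied. Let Assumption \ref{as:lb} hold. If $\inf_n\Delta(x,S_n)>\delta$, then $\liminf_np(x;S_n)>-\infty$ and $\liminf_n\hat\sigma(x;S_n)>0$. Part 1 of Assumption \ref{as:af} then gives $\liminf_nW_n(x;S_n)>0$.

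Next let $y_n\to y'$ and $y_1,\ldots,y_{n-1}\in S_n$. By Assumption \ref{as:sp} and the continuity of $f$,
\[
u_n:=\big(\hat f(y_n;S_n)-f(y_{n-1})-\epsilon\big)_+\to0.
\]
Since $y_{n-1}\in S_n$, we have $p(y_n;S_n)\leq\zeta(u_n)\to\zeta(0)\leq0$. Also $\hat\sigma(y_n;S_n)\to0$, so part 2 of Assumption \ref{as:af} gives $W_n(y_n;S_n)\to0$.

For necessity take $g_n(p,q)=e^p\min\{q,1\}$, which has the improvement property. Then $W_n(x;S_n)\leq e^{p(x;S_n)}$, so part 1 of Assumption \ref{as:sneb} implies Assumption \ref{as:lb}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:standard}}

\begin{proof}
Since $\max_Sf\leq Z^*<\infty$ and $\zeta$ is non-decreasing, it suffices to show that $\inf_S\hat f(x;S)>-\infty$ for each $x$. This property passes to finite convex combinations. In case 1 the output is the fixed constant or is at least $\min_\X f$. In case 2 it is at least $\min_\X f-L\operatorname{diam}(\X)$. In case 3, $\hat f(\cdot;S)$ is the orthogonal projection of $f$ onto the span of $\{\K(\cdot,s):s\in S\}$ in $\mathcal H$, so $|\hat f(x;S)|\leq\|f\|_{\mathcal H}\,\K(x,x)^{1/2}$. In case 4 the average inherits the uniform bound.
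\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
We first check the assumptions. Let $y_n\to y'$ and $y_1,\ldots,y_{n-1}\in S_n$. Then $\Delta(y_n,S_n)\leq|y_n-y_{n-1}|\to0$. This is part 2 of the SNEB property for $\Delta$, and part 1 is immediate. It also shows that the point of $S_n$ nearest to $y_n$ tends to $y'$, so $\hat f_{\mathrm{NN}}(y_n;S_n)\to f(y')$. The subtracted term in \eqref{eq:bad} is nonzero at $(y_n;S_n)$ only if $y_n$ is the first positive term of the sequence, which happens for at most one $n$. Hence Assumption \ref{as:sp} holds.

The function $\E(p+qN)_+$ is non-decreasing in $p$. It is convex and even in $q$, hence non-decreasing for $q\geq0$, and it is positive for $q>0$. This gives part 1 of Assumption \ref{as:af}. Part 2 follows from $0\leq\E(p+qN)_+\leq p_++q$.

Now let $f(x)=x_+$ and $x_1=0$, and let $\phi$ be the standard normal density. Suppose inductively that $X_n\subset[-1,0]$, and put $m=|X_n|$. All observed values are $0$, and $0\in X_n$, so
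\[
W_n(x;X_n)=\begin{cases}\phi(0)\,\Delta(x,X_n),&x\leq0,\\ x\,\E(N-2m)_+,&x\geq0.\end{cases}
\]
This function is continuous, so it has a maximizer. Since $m$ intervals of radius less than $1/(2m)$ cannot cover $[-1,0]$, its maximum over $[-1,0]$ is at least $\phi(0)/(2m)$. On $(0,1]$ it is at most
\[
\E\big[N\,\mathbf 1\{N>2m\}\big]=\phi(0)\,e^{-2m^2}<\frac{\phi(0)}{2m}.
\]
Every maximizer therefore lies in $[-1,0]$, which completes the induction.
\end{proof}

\end{document}
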